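# On the Structure of Unstable Sparse Convolutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convolution of two normalized $s$-sparse sequences on a torsion-free Abelian group can be exponentially small in $s$. We determine the structure of all pairs for which this happens. Up to an exponentially small error, both sequences are supported on boundedly many arithmetic progressions with one common step and length $O(s)$, and every piece of the first sequence cancels every piece of the second. As a consequence, the reverse Young inequality for sequences supported in a given set holds with a constant $e^{-o(s)}$ if and only if the set does not contain arbitrarily long arithmetic progressions.

## I. Introduction

Inverse theorems in additive combinatorics explain extremal behaviour by arithmetic structure. The model is Freiman's theorem on sets with small sumset, see [10]. We prove a theorem of this kind for cancellation in convolutions.

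Let $G$ be a torsion-free discrete Abelian group. Walk, Jung and Pfander [12] proved the reverse Young inequality
$$\|x*y\|_2\ge\alpha(s)\,\|x\|_2\|y\|_1\tag{1}$$
for all sequences $x,y$ on $G$ with at most $s$ nonzero entries. They compress the supports into an interval of length $2^{O(s\log s)}$ and obtain $\alpha(s)\ge2^{-O(s^3\log s)}$. For sampled Gaussians they observe exponential decay numerically.

The exponential order is the correct one. The bound $\alpha(s)\ge e^{-O(s)}$ follows from Nazarov's form of Turán's lemma [7], and also from the Mahler measure estimates of Dobrowolski and Smyth [4] and Akhtari and Vaaler [1]. In the other direction, for $g\ne0$ the pair
$$x=(\delta_0+\delta_g)^{*(s-1)},\qquad y=(\delta_0-\delta_g)^{*(s-1)}\tag{2}$$
satisfies $\|x*y\|_2=2^{1-s}\|x\|_2\|y\|_1$.

An exponentially small constant gives little stability, so one needs to know which pairs are responsible for it. Both (2) and the Gaussians live on one arithmetic progression. We show that there is no other mechanism. If $x,y$ are normalized and $\|x*y\|_2\le e^{-\delta s}$, then
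$$x=\sum_{i=1}^m x_i+O(e^{-cs}),\qquad y=\sum_{j=1}^m y_j+O(e^{-cs}),\qquad x_i*y_j=O(e^{-cs}),$$
where all pieces are supported on progressions with the same step and length at most $Cs$. The constants $m,c,C$ depend only on $\delta$. Nothing is assumed about the location or the dimension of the supports.

On a single progression the problem concerns products of polynomials of given degree, for which sharp inequalities are classical, see Boyd [3]. At the opposite extreme, Nazarov [7] proved uncertainty inequalities for spectra in which every nonzero difference has boundedly many representations. We know of no earlier result which deduces the presence of progressions from cancellation.

Our proof uses Nazarov's inequalities [7], [8] and Freiman's theorem. Deleting frequencies by polynomial multipliers is a familiar device from proofs of Turán's lemma. The triangular pattern in Lemma 7 is modelled on the order property in stable regularity, see Terry and Wolf [11].

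Section II fixes notation and states three estimates, which are proved in the Appendix. Section III contains the structure theorem, Theorem 1. In Section IV we characterize the sets on which (1) holds with a subexponential constant. Section V constructs cancelling pairs on dense supports.

## II. Notation

We write $\Sigma_s(G)$ for the complex sequences on $G$ with at most $s$ nonzero entries, $\Sigma_s=\Sigma_s(\mathbb Z)$ and $[n]=\{0,\dots,n-1\}$. A *progression* with step $g\neq0$ and length $n$ is a set $a+[n]g$.

Let $e(t)=e^{2\pi it}$ and $\mathbb T=\mathbb R/\mathbb Z$. For finitely supported $x$ on $\mathbb Z$ put
$$\hat x(\omega)=\sum_a x(a)e(a\omega),\qquad (M_\theta x)(a)=e(a\theta)x(a),\qquad \|x\|=\max_{\mathbb T}|\hat x|.$$
This norm is submultiplicative and invariant under $M_\theta$, and
$$\|x\|_\infty\le\|x\|_2\le\|x\|\le\|x\|_1\le|\operatorname{supp}x|\,\|x\|_\infty .$$
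For a polynomial $Q$, the sum of the moduli of its coefficients is $|Q|_1$. When a pair $u,v$ is under discussion, $r(h)$ is the number of representations $h=a+b$ with $u(a)v(b)\ne0$.

We use the following known results. In the first two, $C_0\ge1$ is absolute, $x\in\Sigma_m$, and $E\subset\mathbb T$ has positive measure $|E|$.

* **(N1)** [7] $\ \|x\|_1\le(C_0/|E|)^{m-1}\sup_E|\hat x|$.
* **(N2)** [8] If $|E|\ge1/3$, then $\|x\|_2^2\le e^{C_0m(1-|E|)}\int_E|\hat x|^2$.
* **(M)** [6] Each coefficient of a polynomial with partial degrees $n_1,\dots,n_d$ has modulus at most $2^{n_1+\dots+n_d}$ times its Mahler measure. This measure is multiplicative and is at most the maximum modulus on the torus.
* **(F)** (Freiman, see [2, §1]) If $U\subset\mathbb Z$ and $|U+U|\le K|U|$, then $U$ lies in the image of a box $[N_1]\times\dots\times[N_d]$ under an affine map which is a Freiman isomorphism of order 2 on the box. Both $d$ and $N_1\cdots N_d/|U|$ are bounded in terms of $K$.

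In the proofs, constants depend only on the constants in the hypotheses, and $s$ is sufficiently large in terms of them. We write $X\gg Y$ for $X\ge cY$ with such a constant $c>0$. A number or a sequence is *negligible* if its modulus or norm is at most $e^{-cs}$. Factors $s^{O(1)}$ do not affect this notion. Each lemma is applied a bounded number of times, so the final constants depend only on $\delta$.

**Definition.** Let $u,v$ be nonzero $O(s)$-sparse sequences on $\mathbb Z$.

* They *cancel*, written $u\sim v$, if $\|u*v\|/(\|u\|\|v\|)$ is negligible.
* A *truncation* of $u$ is a restriction $u'$ of $u$ to a subset such that $\|u-u'\|/\|u\|$ is negligible.
* A *short $k$-progression* is a progression with step $k\ge1$ and length $O(s)$.
* The sequence $u$ is *$k$-regular* if some truncation of it is supported in $O(1)$ short $k$-progressions.

Cancellation and regularity are unaffected by translation, scaling and truncation.

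**Lemma 1.** *There is an absolute $c_0>0$ such that for $1\le m\le n$, $x\in\Sigma_m$ and $y\in\Sigma_n$,*
$$\|x*y\|_2\ge(c_0m/n)^m\|x\|_1\|y\|_2 .$$
*In particular, both members of a cancelling pair have $\gg s$ nonzero entries.*

**Lemma 2.** *Let $x,y$ be supported in $[-N,N]$ with $\|x\|,\|y\|\le1$ and $\|x*y\|\le e^{-T}$, where $T\geq 0$. Put $\Delta(\rho)=25(\rho+\sqrt{\rho T})$. For real $\theta$ and polynomials $P,Q$ of degree at most $n$,*
$$\|x*M_\theta y\|\le e^{\Delta(2\pi N|\theta|)-T},\qquad \big\|(P(\cdot/N)x)*(Q(\cdot/N)y)\big\|\le|P|_1|Q|_1e^{\Delta(n)-T}.$$

**Lemma 3.** *Let $0<\lambda\le1$ and $\varepsilon>0$ be constants, and let $w\ge1$. Let $x,y$ be $O(s)$-sparse with entries of modulus at most one. Suppose that*
$$\|x*y\|\le e^{-\lambda s}\qquad\text{and}\qquad|x(a)y(b)|\le e^{-\lambda s}\ \text{ whenever }|a|,|b|>w .$$
*Then there are $N$ with $2w\le N=O(w)$ and a polynomial $P(a)=\prod_{i=1}^n(1-a/a_i)$ with $n\le\varepsilon s$ and $|a_i|>N$ such that the restrictions $x',y'$ of $Px,Py$ to $[-N,N]$ satisfy*
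$$\|x'*y'\|\le e^{(\varepsilon-\lambda)s}.$$

The polynomial in Lemma 3 satisfies
$$P(0)=1,\qquad|P|\le2^{\varepsilon s}\ \text{on }[-N,N],\qquad|P|\ge2^{-\varepsilon s}\ \text{on }[-w,w].\tag{3}$$

## III. Compressed Representation of Unstable Convolutions

**Theorem 1.** *For every $\delta>0$ there are $c,C>0$ with the following property. Let $G$ be a torsion-free Abelian group, let $s\ge C$, and let $x,y\in\Sigma_s(G)$ satisfy*
$$\|x\|_2=\|y\|_1=1,\qquad\|x*y\|_2\le e^{-\delta s}.$$
*Then there are $g\in G\setminus\{0\}$, $m\le C$ and decompositions $x=x_0+x_1+\dots+x_m$ and $y=y_0+y_1+\dots+y_m$, each into restrictions to disjoint sets, such that:*

1. *$\|x_0\|_1\le e^{-cs}$ and $\|y_0\|_1\le e^{-cs}$;*
2. *for $i\ge1$, each of $x_i$ and $y_i$ is supported in a progression with step $g$ and length at most $Cs$;*
3. *$\|x_i*y_j\|_1\le e^{-cs}$ for all $i,j\ge1$;*
4. *$x_1$ and $y_1$ have at least $cs$ nonzero entries each.*

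*Remark.* Properties 1 and 3 imply in turn that $x*y$ is exponentially small, so the theorem is a characterization. Several progressions are needed, as one sees by convolving a member of (2) with $\delta_0+\delta_h$.

The proof also shows that the union of the supports of $x-x_0$ and $y-y_0$ is Freiman isomorphic to a subset of a box of bounded dimension and size $O(s)$. Hence it is Freiman isomorphic to a subset of $[n]$ with $n=O(s)$. For unstable pairs, the compression of [12] can thus be made linear at an exponentially small cost.

The proof has three parts. Lemma 5 obtains the conclusion when cancellation survives a positive proportion of all modulations. Lemma 6 shows that regularity passes from a sequence to every sequence which cancels it. It then remains to connect $x$ to one regular sequence by a bounded chain of cancellations. We work in $\mathbb Z$ until the last step.

### A. Multipliers and modulations

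For a cancelling pair, the multiplier bound of Lemma 2 needs only one of the two supports to be localized.

**Lemma 4.** *Let $u\sim v$ with $\|u\|=\|v\|=1$ and $\operatorname{supp}u\subset[-w,w]$. There is a constant $c>0$ such that every polynomial $Q$ of degree at most $cs$ satisfies*
$$\|(Q(\cdot/w)u)*v\|\le|Q|_1e^{-cs}.$$

*Proof.* Let $\|u*v\|\le e^{-\lambda s}$ with a constant $0<\lambda\le1$, and let $|v(b)|\ge e^{-\lambda s/2}$. Translate $v$ so that $b=0$ and apply Lemma 3 with $\varepsilon=\lambda/8$. Its condition on products holds because $u$ vanishes outside $[-w,w]$.

By (3), the resulting sequences satisfy $\|u'\|\gg2^{-\varepsilon s}/s$ and $\|v'\|\ge e^{-\lambda s/2}$. Hence $u'\sim v'$. By Lemma 1, there are $\gg s$ points of $\operatorname{supp}v$ within distance $O(w)$ of $b$.

Since $v$ is $O(s)$-sparse, all such $b$ lie in $O(1)$ intervals of length $O(w)$. Merge these until their mutual distances exceed $2w$, and let $v_I$ be the restriction of $v$ to the interval $I$. Then $\sum_Iv_I$ is a truncation of $v$. The sequences $u*v_I$ have disjoint supports, so each is negligible.

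Translate $v_I$ into $[-N,N]$ with $w\le N=O(w)$ and apply Lemma 2. If $Q$ has degree $n$, then $Q(Nt/w)$ has coefficient norm at most $e^{O(n)}|Q|_1$. The claim follows when $n/s$ is below a small constant. ∎

**Lemma 5.** *Let $u\sim v$ with $\|u\|=\|v\|=1$. The following are equivalent, with constants depending on one another.*

*(a) The sequence $u*M_\theta v$ is negligible for all $\theta$ in a subset of $\mathbb T$ of measure $\gg1$.*

*(b) There are truncations $u',v'$ with $|\operatorname{supp}u'+\operatorname{supp}v'|=O(s)$.*

*(c) For some $k$ there are truncations $\sum_i u_i$ and $\sum_j v_j$, each consisting of $O(1)$ restrictions to disjoint short $k$-progressions, such that all $u_i*v_j$ are negligible.*

*In (c), the pieces of $u$ and $v$ of largest norm have $\gg s$ nonzero entries.*

*Proof.* (a)⇒(b). The function $\theta\mapsto(u*M_\theta v)(h)$ is a trigonometric polynomial with $r(h)$ terms and coefficients $u(h-b)v(b)$. By (N1) there is a constant $\lambda>0$ with
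$$|u(a)v(b)|\le e^{O(r(a+b))-\lambda s}.$$
Let $u',v'$ consist of the entries of modulus at least $e^{-\lambda s/3}$. Every $h\in\operatorname{supp}u'+\operatorname{supp}v'$ then has $r(h)\gg s$. Since $\sum_hr(h)=O(s^2)$, we get (b).

(b)⇒(c). Both truncations have $\gg s$ entries by Lemma 1. By the Plünnecke–Ruzsa inequality [10], the union $U$ of their supports satisfies $|U+U|=O(|U|)$. Apply (F), with $N_1\ge\dots\ge N_d$. Then $N_2+\dots+N_d=O(\sqrt s)$.

Lift $u',v'$ to polynomials
$$p=\sum_i p_i(\zeta)\,\xi^i,\qquad q=\sum_jq_j(\zeta)\,\xi^j,$$
where $\zeta$ is the first variable and $i,j$ are multi-indices for the other variables $\xi$. The Freiman isomorphism gives $|pq|_1=\|u'*v'\|_1$. For fixed $|\zeta|=1$, (M) in the variables $\xi$ yields
$$|p_i(\zeta)q_j(\zeta)|\le4^{N_2+\dots+N_d}\|u'*v'\|_1 ,$$
which is negligible.

The polynomials $p_i,q_j$ correspond to restrictions $u_i,v_j$ to progressions of length $N_1$ with a common step. The largest pieces have norm $\gg1/s$, so they cancel and have $\gg s$ entries. Thus $N_1\gg s$, and the number $N_2\cdots N_d$ of pieces is $O(1)$. The same use of Lemma 1 proves the last assertion of the lemma.

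(c)⇒(a). Identify each progression with an interval of length $O(s)$. Up to a phase, $M_\theta$ then becomes $M_{k\theta}$. By Lemma 2, all $u_i*M_\theta v_j$ are negligible when $k\theta$ is within a small constant of an integer. These $\theta$ form a set of measure $\gg1$. ∎

### B. Regularity passes to the other factor

**Lemma 6.** *If $u\sim v$ and $u$ is $k$-regular, then $v$ is $k$-regular.*

*Proof.* We may assume that $\|u\|=\|v\|=1$ and that $u$ is supported in $m=O(1)$ short $k$-progressions.

*Step 1: reduction of the diameter.* Translate a largest entry of $u$ to $0$. Let $b_*$ be a point of the support farthest from $0$, and put $w=|b_*|$.

Suppose that a progression containing $b_*$ has diameter at most $w/2$. Multiply $u(b)$ by $(1-b/b_*)^n$, where $n=\lfloor cs\rfloor$ and $c$ comes from Lemma 4. The convolution with $v$ then has norm at most $2^ne^{-cs}$, which is negligible. The entry at $0$ is unchanged and has modulus $\gg 1/s$. The entries on the chosen progression have modulus at most $2^{-n}$. Deleting them leaves a sequence on $m-1$ progressions which still cancels $v$.

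After fewer than $m$ repetitions, with renormalization, we have $w=O(ks)$.

*Step 2: isolating a cluster.* Let $F\ni0$ be the maximal run of consecutive points of $\operatorname{supp}u$ with gaps smaller than $k/m$. Let $\nu$ be the restriction of $u$ to $F$. A half-open interval of length $k$ contains at most $m$ points of $\operatorname{supp}u$. Hence $|F|\le m$, and for $b\in F$ the $j$-th nearest point of $\operatorname{supp}u\setminus F$ has distance $\gg jk\gg jw/s$ from $b$.

Let $\eta>0$ be a small constant, and fix $h$ with $r(h)\le\eta s$. Let $b_1,\dots,b_n$ be the points $b\notin F$ with $u(b)v(h-b)\ne0$. Put
$$L_b(t)=\prod_{i=1}^n\frac{t-b_i/w}{b/w-b_i/w}\quad(b\in F),\qquad Q=1-\prod_{b\in F}(1-L_b).$$
Then $Q(\cdot/w)$ equals $1$ on $F$ and vanishes at every $b_i$. Therefore
$$(\nu*v)(h)=\big((Q(\cdot/w)u)*v\big)(h).$$
The distance bound gives $|L_b|_1\le(Cs)^n/n!\le e^{O(\sqrt\eta\,s)}$. So $|Q|_1\le e^{O(\sqrt\eta\,s)}$ and $\deg Q\le m\eta s$. For small $\eta$, Lemma 4 shows that $(\nu*v)(h)$ is negligible.

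If instead $r(h)>\eta s$, then for one of the $m$ progressions $J$ the set $h-J$ contains $\gg s$ points of $\operatorname{supp}v$. For fixed $J$, a maximal disjoint family of such sets $h_i-J$ has $O(1)$ members. Every such $h$ lies in some $h_i+J-J$, which is a short $k$-progression.

By Lemma 1, $\|\nu*v\|\ge s^{-O(1)}$. We conclude that $\nu*v$ is $k$-regular and that $u\sim\nu*v$.

*Step 3: removing the cluster.* Both $u$ and $\nu*v$ are $k$-regular, so this pair satisfies (b) of Lemma 5, and hence (a). Thus $(u*M_\theta v)*M_\theta\nu$ is negligible for a set of $\theta$ of measure $\gg1$. By Lemma 1, removing the $m$-sparse factor $M_\theta\nu$ costs only $s^{O(1)}$. So $(u,v)$ satisfies (a), and hence (c) with some step $k'$. In particular, $v$ is $k'$-regular.

One piece of $u$ in (c) has $\gg s$ entries. Hence a short $k'$-progression shares $\gg s$ points with a short $k$-progression. This forces $\operatorname{lcm}(k,k')=O(\min(k,k'))$. Every short $k'$-progression is then covered by $O(1)$ short $k$-progressions, so $v$ is $k$-regular. ∎

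### C. Pairs which are sensitive to modulation

The next lemma is the source of regular sequences.

**Lemma 7.** *Let $x,y$ be nonzero, $O(s)$-sparse and supported in $[-N,N]$. Suppose that, for a constant $\varepsilon>0$,*
$$\|x*M_\theta y\|\ge e^{\varepsilon s}\|x*y\|\qquad\text{for some real }\theta=O(s/N).$$
*Then $y$ is $k$-regular for some $k$.*

*Proof.* Normalize $\|x\|=\|y\|=1$. Write $M^t=M_{ts/N}$ and $\Phi(t)=\|x*M^ty\|$. Then $\Phi(0)=e^{-T}$ with $T=O(s)$, by Lemma 1. After conjugating both sequences if necessary, $\Phi(t_0)\ge e^{\varepsilon s}\Phi(0)$ for some $0<t_0\le K$, where $K$ is a constant.

*Step 1: a sparse sequence with narrow Fourier peaks.* Put $\beta=\varepsilon/(2\sqrt K)$, and let $t_1$ maximize $\log\Phi(t)-\beta s\sqrt t$ over $t\ge0$. Comparison with $t_0$ gives
$$\log\Phi(t_1)-\beta s\sqrt{t_1}\ge\varepsilon s/2-T.\tag{4}$$
Thus $t_1=O(1)$ because $\Phi\le 1$, and $t_1\gg1$ by Lemma 2. Define
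$$z_0=(x*M^{t_1}y)/\Phi(t_1).$$
Then $\|z_0\|=1$ and $\|z_0*y\|\le\Phi(0)/\Phi(t_1)\le e^{-\varepsilon s/2}$.

For $|\tau|\le t_1$ we have the identity
$$\Phi(t_1)^2\,z_0*M^\tau z_0=(x*M^{t_1+\tau}y)*M^\tau(x*M^{t_1-\tau}y).$$
The maximality of $t_1$ therefore gives
$$\|z_0*M^\tau z_0\|\le\exp\big(\beta s(\sqrt{t_1+\tau}+\sqrt{t_1-\tau}-2\sqrt{t_1})\big)\le e^{-c\tau^2s}.\tag{5}$$

We claim that all but $O(s)$ entries of $z_0$ are negligible. Let $r(h)\le\eta s$ for the pair $x,y$, with a small constant $\eta$. Let $Q$ interpolate $t\mapsto e(t_1st)$ at the $r(h)$ nodes $b/N$ with $x(h-b)y(b)\ne0$. The $j$-th divided difference has modulus at most $(2\pi t_1s)^j/j!$. Newton's formula gives
$$|Q|_1\le\sum_{j<r(h)}\frac{(4\pi t_1s)^j}{j!}\le e^{O(\sqrt\eta\,s)}.$$
Since $\Phi(t_1)z_0(h)=(x*(Q(\cdot/N)y))(h)$, Lemma 2 and (4) show that $z_0(h)$ is negligible for small $\eta$. Only $O(s)$ points have $r(h)>\eta s$, which proves the claim.

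Restrict $z_0$ to these points and normalize. This gives a sequence $z$ with $\|z\|=1$ and $L=O(s)$ nonzero entries, and $z\sim y$. Put $n=\lfloor t_1s/20\rfloor$. By (5) there is a constant $\kappa>0$ with
$$|\hat z(\omega)\,\hat z(\omega+j/N)|\le e^{-2\kappa s}\qquad(\omega\in\mathbb T,\ n\le|j|\le20n).\tag{6}$$

*Step 2: every peak carries rank $\gg s$.* Let $p=\lfloor\eta's\rfloor\le n$, with a small constant $\eta'$. Consider the Toeplitz matrices
$$B(\omega)=\Big(\hat z\big(\omega+(j-l)/N\big)\Big)_{|j|\le2n,\ l\in[p]}.$$
Call $B(\omega)$ *small* if all its entries have modulus at most $e^{-\kappa s}$. Call $\omega$ a *peak* if $|\hat z(\omega)|\ge e^{-\kappa s/20}$. With $\sigma=10n/N$, we have:

* (i) For every $\omega$, at least one of $B(\omega)$ and $B(\omega+\sigma)$ is small.
* (ii) If $\omega$ is a peak, all $p$ singular values of $B(\omega)$ are at least $e^{-\kappa s/10}$.

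Statement (i) follows from (6), because the arguments in the two matrices differ by $j/N$ with $5n\le j\le15n$.

For (ii), put $f(j)=\hat z(\omega+j/N)$ for $|j|<n$ and $f(j)=0$ otherwise. By (6), for $v\in\mathbb C^{p}$ the vector $B(\omega)v$ differs from $f*v$ by $O(se^{-\kappa s})\|v\|_2$. For small $\eta'$, Lemma 1 gives
$$\|f*v\|_2\ge\Big(\frac{c_0p}{2n}\Big)^pe^{-\kappa s/20}\|v\|_2\ge e^{-\kappa s/12}\|v\|_2 .$$
This proves (ii).

*Step 3: many modulations of $z$ cancel $z$.* Let
$$H=\{\theta\in\mathbb T:\|z*M_\theta z\|\le e^{-\kappa s/20}\},\qquad m=\lceil2L/p\rceil=O(1).$$
By Ramsey's theorem there is $R=O(1)$ such that every two-colouring of the triples of an $R$-element set has a monochromatic subset of size $m+1$. We show that $|H|\ge R^{-2}$.

Suppose not. A random choice gives $\theta_1,\dots,\theta_R$ with $\theta_j-\theta_i+\sigma\notin H$ for all $i<j$. Since $\|z\|=1$, there are $\omega_{ij}$ such that both $\omega_{ij}+\theta_i$ and $\omega_{ij}+\theta_j+\sigma$ are peaks.

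Colour a triple $i<l<j$ red if $B(\omega_{ij}+\theta_l)$ is small, and blue otherwise. For a blue triple, $B(\omega_{ij}+\theta_l+\sigma)$ is small by (i). Take a monochromatic set and relabel it $0,\dots,m$.

* If it is red, use the indices $0,\dots,m-1$ and put $\omega_i=\omega_{im}$.
* If it is blue, use the indices $1,\dots,m$ and put $\omega_i=\omega_{0i}+\sigma$.

In both cases, consider the $m\times m$ block matrix $\big(B(\omega_i+\theta_l)\big)_{i,l}$. Its diagonal blocks satisfy (ii), and all blocks on one side of the diagonal are small. Its rank is at most $L$. Indeed, each entry has the form $\sum_hz(h)e(h\xi)e(h\xi')$, where $\xi$ depends only on the row and $\xi'$ only on the column.

Project each block row orthogonally onto the range of its diagonal block, and use orthonormal coordinates there. We obtain a square matrix $W$ of size $D=mp\ge2L$ and rank at most $D/2$. Let $W'$ be the block triangular matrix obtained by deleting the blocks on the small side of the diagonal. By (ii),
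$$|\det W'|\ge e^{-\kappa sD/10}.$$
On the other hand, $W'$ has operator norm $O(s)$ and $W-W'$ has operator norm $O(se^{-\kappa s})$. So at least $D/2$ singular values of $W'$ are $O(se^{-\kappa s})$, and
$$|\det W'|\le(Cs)^De^{-\kappa sD/2}.$$
These bounds are incompatible for large $s$. Hence $|H|\gg1$.

The pair $(z,M_\sigma z)$ cancels by (6), and it satisfies (a) of Lemma 5 on $H-\sigma$. Thus $z$ is $k$-regular for some $k$. Since $z\sim y$, Lemma 6 completes the proof. ∎

### D. Proof of Theorem 1

We may assume $\delta\le1$. First let $G=\mathbb Z$. By Lemma 1 there is $\gamma=\gamma(\delta)>0$ such that nonzero $u,v\in\Sigma_s$ with
$$\|u*v\|\le e^{-\delta s/8}\|u\|_\infty\|v\|_\infty\tag{7}$$
have at least $\gamma s$ entries each. Fix $\varepsilon>0$ sufficiently small in terms of $\delta$ and $\gamma$.

We modify the pair in rounds. At the start of a round we have $x,y\in\Sigma_s$, translated and scaled so that
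$$x(0)=y(0)=\|x\|_\infty=\|y\|_\infty=1,\qquad\|x*y\|\le e^{-\lambda s},\qquad\delta/2\le\lambda\le\delta .$$
In the first round $\lambda=0.9\,\delta$.

Let $w$ be the largest $|b|$ for which $|x(b)|$ or $|y(b)|$ is at least $e^{-\lambda s/2}$. Then $w\ge1$, since otherwise $(x*y)(0)$ would be close to $1$. By symmetry, assume $|y(b_*)|\ge e^{-\lambda s/2}$ with $|b_*|=w$. Lemma 3 provides $N=O(w)$, a polynomial $P$ and sequences $x'\sim y'$.

We also have $x\sim y'$. To see this, let $\tilde x,\tilde y$ be the restrictions of $x,y$ to $[-w,w]$. Then $\|\tilde x*\tilde y\|\le s^{O(1)}e^{-\lambda s/2}$. The polynomial $P(wt)$ has degree at most $\varepsilon s$ and coefficient norm at most $2^{\varepsilon s}$. Lemma 2 gives
$$\|\tilde x*(P\tilde y)\|\le e^{O(\sqrt\varepsilon\,s)-\lambda s/2},$$
with an absolute implied constant. By (3), $x*y'$ differs from $\tilde x*(P\tilde y)$ by at most $s^{O(1)}2^{\varepsilon s}e^{-\lambda s/2}$. For small $\varepsilon$ we obtain the chain
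$$y\sim x\sim y'\sim x'.\tag{8}$$

*Case 1: $\|x'*M_\theta y'\|\ge e^{(2\varepsilon-\lambda)s}$ for some $|\theta|\le20s/w$.* Lemma 7 applies, so $y'$ is $k$-regular for some $k$. We stop.

*Case 2: there is no such $\theta$.* The function
$$\Psi(a)=\Big(\frac{\sin(100a/w)}{100a/w}\Big)^s$$
is an average of characters $e(a\theta)$ with $|\theta|\le20s/w$. It satisfies $\Psi(0)=1$, and $|\Psi(a)|\le e^{-3s}$ for $|a|\ge w/3$. For $b\in\{0,b_*\}$, let $y^{(b)}$ be the restriction of $\Psi(\cdot-b)y'$ to $\{a:|a-b|<w/3\}$. Averaging over $\theta$ and using (3) for the tails gives
$$\|x'*y^{(b)}\|\le e^{(3\varepsilon-\lambda)s}.$$

Since $x'(0)=1$ and $|y^{(b_*)}(b_*)|\ge e^{-(\lambda/2+\varepsilon)s}$, the pair $(x',y^{(b_*)})$ satisfies (7). So $y^{(b_*)}$ has at least $\gamma s$ entries. Its support lies in $\operatorname{supp}y$ and is disjoint from that of $y^{(0)}$.

We start the next round with the pair $(x',y^{(0)})$ and with $\lambda-3\varepsilon$ in place of $\lambda$. Both sequences equal $1$ at the origin, so rescaling does not increase their convolution.

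Each occurrence of Case 2 lowers the total number of entries by at least $\gamma s$. It therefore occurs at most $2/\gamma$ times, and $\lambda$ stays above $\delta/2$ if $\varepsilon\le\gamma\delta/30$. Hence we reach Case 1.

Consecutive rounds share the sequence $x'$. By (8), the original $x$ and $y$ are joined to a $k$-regular sequence by a chain of $O(1)$ cancellations. By Lemma 6 both are $k$-regular. They satisfy (b) of Lemma 5, and hence (c). This proves the theorem for $\mathbb Z$.

For general $G$, the supports generate a group $\Gamma\cong\mathbb Z^d$. Consider the finite set of integer combinations of support points whose coefficients have absolute sum at most $s^2$. Choose a homomorphism $\pi:\Gamma\to\mathbb Z$ which is injective on this set. It preserves the norms of all restrictions of $x,y$ and of their convolutions. Apply the result in $\mathbb Z$, with step $k$, and pull back the decompositions.

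Let $a,b$ be differences, each of two points in one of the pieces $x_i,y_i$ with $i\geq 1$. Then $\pi a=n_ak$ and $\pi b=n_bk$ with $n_a,n_b=O(s)$. Injectivity gives $n_ba=n_ab$. So all these differences generate a cyclic group $\mathbb Zg$. Since $\pi g$ is a nonzero multiple of $k$, each difference is $ng$ with $n=O(s)$. This proves property 2 in $G$. ∎

## IV. A Subexponential Reverse Young Inequality

For nonempty $\Lambda,\Lambda'\subset G$, let $\alpha(s;\Lambda,\Lambda')$ be the best constant in (1) for $s$-sparse $x$ supported in $\Lambda$ and $s$-sparse $y$ supported in $\Lambda'$.

**Theorem 2.** *Exactly one of the following holds.*

*(a) For every $\ell$, the sets $\Lambda$ and $\Lambda'$ contain progressions of length $\ell$ with a common step. Then $\alpha(s;\Lambda,\Lambda')\le2^{1-s}$ for all $s$.*

*(b) For some $\ell$ they contain no such progressions. Then for every $\delta>0$,*
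$$\alpha(s;\Lambda,\Lambda')\ge e^{-\delta s}\qquad\text{for all }s\ge s_0(\ell,\delta),$$
*where $s_0$ does not depend on $G$, $\Lambda$ or $\Lambda'$.*

*In particular, for $\Lambda'=\Lambda$ or $\Lambda'=G$, the constant is $e^{-o(s)}$ if and only if $\Lambda$ does not contain arbitrarily long progressions.*

*Proof.* In case (a), use translates of (2).

In case (b), suppose that $\alpha(s;\Lambda,\Lambda')<e^{-\delta s}$ with $s$ large. Theorem 1 gives $n=O(s)$ and sets $I,J\subset[n]$ of size $\gg s$ with $a+Ig\subset\Lambda$ and $b+Jg\subset\Lambda'$. By averaging, there is an integer $h$ with
$$|I\cap(J+h)|\ge\frac{|I||J|}{2n}\gg n .$$
For $s\ge s_0(\ell,\delta)$, this intersection contains a progression of length $\ell$ by Szemerédi's theorem [9]. It yields progressions with a common step in $\Lambda$ and $\Lambda'$, a contradiction. ∎

*Remark.* Case (b) applies, with an arbitrary second factor, when $\Lambda$ is the set of squares. It also applies to spheres and paraboloids in $\mathbb R^d$, uniformly in $d$. The primes fall under case (a) by the Green–Tao theorem [5].

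The identity $x*x-y*y=(x+y)*(x-y)$, used in [12] for identifiability, gives a consequence for auto-convolutions. If $x,y\in\Sigma_s(G)$ are supported in a set without progressions of a fixed length $\ell$, then
$$\|x*x-y*y\|_2\ge e^{-o(s)}\|x+y\|_2\|x-y\|_1 .$$

## V. Cancellations for Dense Supports

A standard zero count gives a converse to Theorem 1 at the level of supports.

**Proposition 3.** *Let $0<\eta\le1$. Let $A,B$ be subsets of two progressions with the same step and the same length $n\ge n_0(\eta)$, and suppose that $|A|+|B|\ge(1+\eta)n$. Then there are nonzero $x,y$ supported in $A,B$ with*
$$\|x*y\|_2\le e^{-c(\eta)n}\|x\|_2\|y\|_1 .$$

*Proof.* We may take $A,B\subset[n]$. Put $n'=\lceil(1+\eta/2)n\rceil$. By linear algebra there is $x$ supported in $A$, with $\|x\|=1$, such that $\hat x$ vanishes at any prescribed $|A|-1$ consecutive points $j/n'$. Choose $y$ in the same way, with the two arcs of zeros centred at antipodal points up to $1/n'$.

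The lengths of these arcs add up to at least $1+\eta/4$. So every $\omega\in\mathbb T$ is the centre of an interval of radius $\rho=\eta/20$ inside one of them, say the arc of $\hat x$. The entire function $e(-n\zeta/2)\hat x(\zeta)$ is bounded by $e^{\pi n|\operatorname{Im}\zeta|}$. Jensen's formula on the disc $|\zeta-\omega|\le\rho$ gives
$$\log|\hat x(\omega)|\le2n\rho-\int_0^\rho\frac{(2n't-1)_+}{t}\,dt\le-\eta\rho n+O(\log n).$$
Hence $\hat x\hat y$ is exponentially small everywhere. ∎

Taking $B$ to be a full progression and combining with Theorem 1, we obtain the following. The constants on each side depend only on those on the other side.

**Corollary 4.** *Let $A\subset G$ have at most $s$ elements, with $s$ large. Some normalized sequence supported in $A$ has an exponentially small convolution with some normalized $O(s)$-sparse sequence if and only if $A$ has $\gg s$ points in a progression of length $O(s)$.*

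The constants in Theorem 1 are effective but poor, because the proof uses Ramsey's and Freiman's theorems. We therefore obtain no useful rate for the $o(s)$ in Theorem 2. We also leave open whether, when both supports are prescribed, the density condition of Proposition 3 is necessary on some pair of progressions of length $\gg s$.

## Appendix

### A. Proof of Lemma 1

Assume $x\neq0$. Put $t=m/(2C_0n)$ and $E=\{|\hat x|>t^m\|x\|_1\}$. If $1-|E|\ge m/(2n)$, then (N1) on the complement of $E$ gives $\|x\|_1\le t\|x\|_1$, which is impossible. So $1-|E|<m/(2n)\le 1/2$, and (N2) applied to $y$ gives
$$\|x*y\|_2^2\ge t^{2m}\|x\|_1^2\int_E|\hat y|^2\ge t^{2m}e^{-C_0m/2}\|x\|_1^2\|y\|_2^2 .$$
For the last assertion, take $n=O(s)$ and note that $m\log(n/(c_0m))=o(s)$ when $m=o(s)$. ∎

### B. Proof of Lemma 2

Assume $x,y\ne0$ and fix $\omega$. Put $f(\zeta)=\hat x(\omega+\zeta/(2\pi N))$ and $g(\zeta)=\hat y(\omega+\zeta/(2\pi N))$. These are entire functions of exponential type at most one. By the Phragmén–Lindelöf principle,
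$$|f|,|g|\le e^{|\operatorname{Im}\zeta|},\qquad|fg|\le e^{2|\operatorname{Im}\zeta|-T}.$$
Let $\mu_f(\rho)=\max_{|\zeta|\le\rho}\log|f|$, and define $\mu_g$ in the same way. Then
$$D(\rho):=T+\mu_f(\rho)+\mu_g(\rho)\le T+2\rho .$$

The Poisson kernel of the disc of radius $3\rho$ is at least $1/2$ at points $|\zeta|\le\rho$. Applying this to the nonpositive subharmonic function $\log|f|-\mu_f(3\rho)$ gives
$$\mu_f(\rho)\le\tfrac12\mu_f(3\rho)+\tfrac12\int_0^1\log|f(3\rho\,e(t))|\,dt .$$
Adding the same inequality for $g$ yields $D(\rho)\le\frac12D(3\rho)+3\rho$. By iteration,
$$D(\rho)\le2^{-l}(T+8\cdot3^l\rho)\qquad(l\ge0).$$

If $\rho\ge T$, take $l=0$. Otherwise choose $l$ with $T\le3^l\rho<3T$, so that $2^{-l}\le\sqrt{\rho/T}$. In both cases $D(\rho)\le\Delta(\rho)$.

The first assertion follows by evaluating $f(0)g(2\pi N\theta)$. For the second we may assume $n\geq 1$. Cauchy's estimate gives $|f^{(j)}(0)|\le j!\,n^{-j}e^{\mu_f(n)}\le e^{\mu_f(n)}$ for $j\le n$, and likewise for $g$. Up to a factor of modulus one, $f^{(j)}(0)$ is the Fourier transform of $(a/N)^jx(a)$ at $\omega$. Summing over the monomials of $P$ and $Q$ finishes the proof. ∎

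### C. Proof of Lemma 3

Say that a pair has *loss* $E$ if
$$\|x\|,\|y\|\le e^E,\qquad\|x*y\|\le e^{2E-\lambda s},\qquad|x(a)y(b)|\le e^{2E-\lambda s}\quad(|a|,|b|>w).$$
The given pair has loss $O(\log s)$.

Suppose that both sequences vanish on a band $R<|a|\le R+2w$, and let $x',y'$ be their restrictions to $[-R,R]$.

* For $|h|\le R+w$, every term of $(x*y)(h)-(x'*y')(h)$ has both indices outside $[-w,w]$.
* For $|h|>R+w$, the same holds for every term of $(x'*y')(h)$.

Hence the restriction increases the loss by only $O(\log s)$.

Since there are $O(s)$ support points, there is an empty band with $2w\le R=O(sw)$. We may thus assume that the supports lie in $[-\Omega w,\Omega w]$ with $2\le\Omega=O(s)$.

Let $\Omega_0$ be a large constant, and suppose that $\Omega>\Omega_0$. There are $\gg\sqrt\Omega$ disjoint bands with $\frac12\sqrt\Omega\,w\le R\le\sqrt\Omega\,w$. One of them contains only $n'=O(s/\sqrt\Omega)$ support points $a_i$. Multiply both sequences by $\prod_i(1-a/a_i)$, which empties this band, and then restrict to $[-R,R]$.

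As a polynomial in $a/(\Omega w)$, the multiplier has coefficient norm at most $(1+2\sqrt\Omega)^{n'}$. By Lemma 2, applied to $e^{-E}x$ and $e^{-E}y$ with $T=\lambda s$, the loss increases by
$$O\big(n'\log\Omega+\sqrt{n's}+\log s\big)=O(s\,\Omega^{-1/4}).$$
The new value $R/w$ of $\Omega$ lies between $2$ and $\sqrt\Omega$.

Repeat this until $\Omega\le\Omega_0$. Since $\Omega$ drops to at most its square root each time, the total loss is $O(s\,\Omega_0^{-1/4}+\log s)$. The total degree of the multipliers is $O(s\,\Omega_0^{-1/2})$. For large $\Omega_0$, both are at most $\varepsilon s/2$. Let $P$ be the product of all multipliers and $N$ the final radius. Every root of $P$ has modulus greater than $N$, as required. ∎
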